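# A Short Proof of Löhne's Characterization of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Löhne, a monotone map $M:\mathbb{R}^q\rightrightarrows\mathbb{R}^q$ is maximal exactly when its domain is nonempty and nearly convex, its graph is closed, and each nonempty value $M(x)$ is convex, with recession cone equal to the normal cone to $\operatorname{cl}\operatorname{dom}M$ at $x$. We give a short proof from basic facts of convex analysis. It uses no maximal extension and treats domains of all dimensions at once. The variant of the theorem involving Cesari's property (Q) follows in a few more lines.

**Mathematics Subject Classification (2020):** 47H05, 47H04, 52A20.

**Key words:** maximal monotone operator, relative interior, normal cone, property (Q).

## 1 Introduction

Let $M:\mathbb{R}^q\rightrightarrows\mathbb{R}^q$ and $D:=\operatorname{cl}\operatorname{dom}M$. Löhne [5, Theorem 3.4] proved that maximal monotonicity of $M$ is equivalent to the conjunction of five conditions:

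(i) $M$ is monotone;

(ii) $C\subset\operatorname{dom}M\subset\operatorname{cl}C$ for some nonempty convex set $C$;

(iii) all values of $M$ are convex;

(iv) $(M(x))_\infty=N_D(x)$ whenever $x\in\operatorname{dom}M$;

(v) $\operatorname{gph}M$ is closed.

The word "nonempty" in (ii) is tacit in [5]. It only excludes the empty map, which is not maximal. The necessity of the conditions is classical, so the substance of the theorem is their sufficiency.

The proof in [5] first establishes property (Q) and relies on the convergence theory for convex sets developed in [6]. It then compares $M$ with a maximal extension in three separate cases, and finally reduces domains without interior to full-dimensional ones. Voisei [10, Section 4] gave a second proof and also obtained extensions to Banach spaces. His proof goes through a one-dimensional version of the theorem and a maximality criterion in terms of lines. It is prepared by a study of restrictions to affine sets, which uses the local boundedness theorem and a chain rule for normal cones. Crouzeix and Ocaña Anaya [3] also relate maximality to continuity. The full text of their paper was not available to us, so we make no comparison with it.

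Our proof of sufficiency needs none of the auxiliary results or reductions just listed. We follow a segment from a point of $\operatorname{rint}D$ towards the point at which maximality is tested. Proposition 3.1 shows that the last point of the segment in $D$ belongs to $\operatorname{dom}M$, and Proposition 3.2 shows that the segment cannot leave $D$ there. A second use of Proposition 3.2, with an element of least norm, completes the argument. Property (Q) becomes a consequence instead of a prerequisite.

Several ingredients are borrowed. Testing maximality along a segment is a device of Minty [8] and is used in both [5] and [10]. The normalization in Proposition 3.1 comes from [5], and quantitative bounds of the same kind appear in [10, Proposition 10] and [1, Fact 3.1]. Adding an interior direction to a tangent direction, as in Proposition 3.2, also occurs in [1, Proposition 4.1]. The contribution of this note is the short route from these elementary steps to the full theorem.

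## 2 Preliminaries

A pair $(x,x^*)$ is *monotonically related* to $M$ if

$$\forall (y,y^*)\in\operatorname{gph}M:\quad\langle y-x,\,y^*-x^*\rangle\ge0. \tag{1}$$

The map $M$ is *monotone* if every pair in its graph satisfies (1). It is *maximal monotone*, that is, monotone without a proper monotone extension, if and only if its graph consists exactly of the pairs satisfying (1). Maximal monotonicity and each of (i) to (v) are preserved when the graph is translated.

We write $\operatorname{co}$, $\operatorname{lin}$ and $\operatorname{rint}$ for convex hull, linear hull and relative interior. The *recession cone* of a nonempty closed convex set $A$ is

$$A_\infty:=\{v\mid a+sv\in A\text{ for all }a\in A,\ s\ge0\}.$$

The *normal* and *tangent cones* of a convex set $A$ at $x\in A$ are

$$N_A(x):=\{v\mid \langle w-x,v\rangle\le0\text{ for all }w\in A\},\qquad T_A(x):=\operatorname{cl}\{\mu(w-x)\mid\mu\ge0,\ w\in A\}.$$

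The sufficiency proof uses three textbook facts about a nonempty convex set $A\subset\mathbb{R}^q$.

**(F1)** The set $\operatorname{rint}A=\operatorname{rint}\operatorname{cl}A$ is nonempty, convex and dense in $A$. It contains $tc+(1-t)w$ for all $c\in\operatorname{rint}A$, $w\in\operatorname{cl}A$ and $t\in(0,1]$. See [9, Theorems 6.1–6.3].

**(F2)** If $x\in A$ and $\langle d,v\rangle\le0$ for all $v\in N_A(x)$, then $d\in T_A(x)$. This is the bipolar theorem [9, Theorem 14.1].

**(F3)** If $A$ is closed, it has an element $v$ of least norm, and $\langle v,u\rangle\ge\|v\|^2$ for all $u\in A$.

## 3 Results

Put $L:=\operatorname{lin}(D-D)$. If (ii) and (iv) hold, then $D=\operatorname{cl}C$ is convex and, in view of (F1),

$$\emptyset\ne\operatorname{rint}D\subset\operatorname{dom}M,\qquad M(x)+N_D(x)\subset M(x)\quad\text{for all }x\in\operatorname{dom}M. \tag{2}$$

The first proposition passes an inequality to the limit.

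**Proposition 3.1** *Let $M$ satisfy* (i) *to* (v) *and let $c\in\operatorname{rint}D$. Suppose that $(x_n,x_n^*)\in\operatorname{gph}M$, $x_n\to x$ and $\liminf_n\langle c-x,x_n^*\rangle\ge0$. Then there is $x^*\in M(x)$ with $\langle c-x,x^*\rangle\ge0$.*

**Proof.** Since $L^\perp\subset N_D(x_n)$, the orthogonal projection of $x_n^*$ onto $L$ lies in $M(x_n)$ by (2). As $c-x\in L$, we may therefore assume that $x_n^*\in L$. By (v), any cluster point of $(x_n^*)$ has the required properties.

Suppose there is no cluster point. Then $\|x_n^*\|\to\infty$, and a subsequence of $x_n^*/\|x_n^*\|$ converges to a unit vector $v\in L$ with $\langle c-x,v\rangle\ge0$. For $(y,y^*)\in\operatorname{gph}M$, divide $\langle y-x_n,y^*-x_n^*\rangle\ge0$ by $\|x_n^*\|$ and pass to the limit. This gives $\langle y-x,v\rangle\le0$ for all $y\in\operatorname{dom}M$, hence for all $y\in D$. But for small $\varepsilon>0$ the point $y=c+\varepsilon v$ lies in $D$ and satisfies $\langle y-x,v\rangle\ge\varepsilon$, a contradiction. $\square$

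The second proposition provides directions that lead into $\operatorname{rint}D$.

**Proposition 3.2** *Let $M$ satisfy* (i) *to* (v), *let $c\in\operatorname{rint}D$ and $x\in\operatorname{dom}M$. If $d\in\mathbb{R}^q$ and $\langle d,\cdot\rangle$ is bounded above on $M(x)$, then $x+t(c-x+d)\in\operatorname{rint}D$ for some $t\in(0,1]$.*

**Proof.** For each $v\in N_D(x)$, the set $M(x)$ contains a ray in direction $v$, so $\langle d,v\rangle\le0$. By (F2), $d\in T_D(x)\subset L$. Choose $\mu\ge0$ and $w\in D$ with $\mu(w-x)$ so close to $d$ that $c':=c+d-\mu(w-x)$ lies in $\operatorname{rint}D$. For $t:=1/(1+\mu)$, (F1) gives

$$x+t(c-x+d)=tc'+(1-t)w\in\operatorname{rint}D.\qquad\square$$

From this we obtain a test for membership in the graph.

**Lemma 3.3** *Let $M$ satisfy* (i) *to* (v). *If for every $c\in\operatorname{rint}D$ there is $u\in M(0)$ with $\langle c,u\rangle\ge0$, then $0\in M(0)$.*

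**Proof.** The set $M(0)$ is nonempty, closed and convex. Let $v$ be its element of least norm, and fix $c\in\operatorname{rint}D$ and $c^*\in M(c)$. Let $\lambda>0$. By (F3), Proposition 3.2 applies with $x=0$ and $d=-\lambda v$, so a positive multiple of $c-\lambda v$ lies in $\operatorname{rint}D$. Hence some $u\in M(0)$ satisfies $\langle c-\lambda v,u\rangle\ge0$. Together with (F3) and monotonicity, this gives

$$\lambda\|v\|^2\le\lambda\langle v,u\rangle\le\langle c,u\rangle\le\langle c,c^*\rangle.$$

Since $\lambda>0$ is arbitrary, $v=0$. $\square$

We can now prove the characterization.

**Theorem 3.4 (Löhne)** *The maximal monotone maps $M:\mathbb{R}^q\rightrightarrows\mathbb{R}^q$ are precisely those satisfying* (i) *to* (v).

**Proof.** (A) *Sufficiency.* Assume (i) to (v). We must show that every monotonically related pair lies in $\operatorname{gph}M$. After a translation the pair is $(0,0)$, so that

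$$\forall(y,y^*)\in\operatorname{gph}M:\quad\langle y,y^*\rangle\ge0. \tag{3}$$

We verify the hypothesis of Lemma 3.3. Given $c\in\operatorname{rint}D$, put

$$\tau:=\min\{s\in[0,1]\mid sc\in D\},\qquad x:=\tau c.$$

The points $x_n:=x+\frac1n(c-x)$ are positive multiples of $c$, and they lie in $\operatorname{rint}D\subset\operatorname{dom}M$ by (F1). Choose $x_n^*\in M(x_n)$. By (3),

$$\langle c-x,x_n^*\rangle=(1-\tau)\langle c,x_n^*\rangle\ge0.$$

Proposition 3.1 yields $x^*\in M(x)$ with $\langle c-x,x^*\rangle\ge0$.

If $\tau>0$, then $\langle-c,\cdot\rangle\le0$ on $M(x)$ by (3). Proposition 3.2 with $d=-c$ then gives $(1-t)\tau c\in D$ for some $t\in(0,1]$, contrary to the minimality of $\tau$. Thus $\tau=0$, so $x^*\in M(0)$ and $\langle c,x^*\rangle\ge0$. Lemma 3.3 shows that $0\in M(0)$.

(B) *Necessity.* This part is classical and is only quoted in [5]. We include a proof for completeness. Let $M$ be maximal monotone. Its graph is the solution set of (1), so it is nonempty and closed, and

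$$M(x)=\bigcap_{(y,y^*)\in\operatorname{gph}M}\{x^*\mid\langle y-x,x^*\rangle\le\langle y-x,y^*\rangle\}.$$

This set is convex. If it is nonempty, its recession cone is $\{v\mid\langle y-x,v\rangle\le0\text{ for all }y\in D\}$. Hence only (ii) remains to be shown.

Condition (ii) is due to Minty [7]. We prove it by a known convexification argument (compare [2]). Put $C:=\operatorname{rint}\operatorname{co}\operatorname{dom}M$. By (F1), it suffices to show that a given point of $C$ lies in $\operatorname{dom}M$, and we may take this point to be $0$. Define

$$f(y):=\inf\Big\{\sum_i\lambda_i\langle y_i,y_i^*\rangle\ \Big|\ (y_i,y_i^*)\in\operatorname{gph}M,\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iy_i=y\Big\},$$

where the sums are finite. The function $f$ is convex, with effective domain $\operatorname{co}\operatorname{dom}M$. We have $f(0)\ge0$, because $\sum_i\lambda_iy_i=0$ implies

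$$\sum_i\lambda_i\langle y_i,y_i^*\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle y_i-y_j,\,y_i^*-y_j^*\rangle\ge0.$$

A convex function that is finite at a relative interior point of its effective domain is proper and has a subgradient there [9, Theorems 7.2 and 23.4]. A subgradient $x^*$ of $f$ at $0$ satisfies

$$\forall(y,y^*)\in\operatorname{gph}M:\quad\langle y,x^*\rangle\le f(y)-f(0)\le\langle y,y^*\rangle.$$

So $(0,x^*)$ is monotonically related to $M$, and $x^*\in M(0)$. $\square$

The same tools give the second characterization in [5, Corollary 3.5]. It includes the known fact that maximal monotone maps on $\mathbb{R}^q$ have property (Q); see [4].

**Corollary 3.5** *A map $M:\mathbb{R}^q\rightrightarrows\mathbb{R}^q$ is maximal monotone exactly when it satisfies* (i), (ii), (iv) *and Cesari's property* (Q):

$$\text{(vi)}\qquad\forall x\in\mathbb{R}^q:\quad Q(x):=\bigcap_{\delta>0}\operatorname{cl}\operatorname{co}\bigcup_{\|y-x\|<\delta}M(y)\ \subset\ M(x).$$

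**Proof.** The set $Q(x)$ is convex and contains every $x^*$ with $(x,x^*)\in\operatorname{cl}\operatorname{gph}M$. Thus (vi) implies (iii) and (v), and Theorem 3.4 gives sufficiency.

Conversely, let $M$ be maximal monotone, so that (i) to (v) hold. By translation, it is enough to show that $0\in Q(0)$ implies $0\in M(0)$. Let $c\in\operatorname{rint}D$. For each $n$ there is $(x_n,x_n^*)\in\operatorname{gph}M$ with $\|x_n\|<1/n$ and $\langle c,x_n^*\rangle>-1/n$. Otherwise $Q(0)$ would lie in the closed convex set $\{u\mid\langle c,u\rangle\le-1/n\}$, which does not contain $0$. Proposition 3.1 yields $u\in M(0)$ with $\langle c,u\rangle\ge0$. As $c$ was arbitrary, Lemma 3.3 gives $0\in M(0)$. $\square$
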